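\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}

\title{Exact Finite-Horizon Inequalities\\for Time-Homogeneous Stopping of Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One of $n$ consecutive observations of a stationary sequence with known law
is to be selected. No independence, Markov or mixing assumption is made. A
time-homogeneous rule applies one fixed test at every step. The test may use
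independent randomization and the whole past, including the past before the
search began, but not the number of steps that remain. If the test is not
passed within the horizon, the reward is zero. For every $n\ge2$ and rewards
in $[0,1]$, we determine all possible pairs formed by the optimal stopping
value and the value of time-homogeneous rules. They fill a polygon whose
vertices come from periodic sequences. The sharp bounds on the difference of
the two values increase strictly to $2-\sqrt3$. For nonnegative integrable
rewards the sharp ratio is $2n/(3n-1)$, and independence does not improve
it. The limits $2-\sqrt3$ and $2/3$ remain sharp when the last observation
is taken by default.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An optimal stopping rule with a finite horizon needs a clock: an offer that
it refuses early may be accepted near the deadline. A single-threshold rule
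needs none. When the observations are dependent, their history helps to
predict what comes next, and the counterpart of a threshold is a fixed set
of histories on which to stop. We call such a rule time-homogeneous. The
restriction arises whenever one recommendation, such as a price alert, is
published to searchers who started at different times, each of whom acts on
the first alert before his or her own deadline. We ask how much is lost by
giving up the clock.

We consider an arbitrary stationary sequence with a known law and a
nonnegative reward attached to each observation. At most one of $n$
consecutive observations can be selected. The optimal rule and the
time-homogeneous rule both see the entire past, and both may randomize. Only
the optimal rule knows when the search began. We compare their values for
each finite $n$, in the worst case over all stationary laws. The benchmark
is optimal stopping rather than the expected maximum because, under
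arbitrary dependence, even an optimal rule need not obtain a fixed fraction
of the expected maximum~\cite{HK83}.

The sharp comparisons of this kind known to us assume independence or a
special correlation structure. Hill and Kertz~\cite{HK82} compared optimal
stopping of independent and identically distributed (i.i.d.)\ observations
with a prophet, and Samuel-Cahn~\cite{SC84} introduced the comparison for
thresholds. For i.i.d.\ observations, a randomized threshold guarantees the
fraction $1-(1-1/n)^n$ of the prophet's reward and, if no observation is
taken by default, no more~\cite{JMZ,PST}. D\"utting, Fischer and
Klimm~\cite{DFK} found the sharp revenue ratios between static and dynamic
prices for i.i.d.\ buyers. Correa et al.~\cite{CFJ} treat thresholds in
correlation models driven by a latent variable. For general Markov decision
processes, stationary policies have been compared with time-dependent ones
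up to factors that grow with the number of states~\cite{LWY,ZJD}. The
stationary prophet inequality of~\cite{KSSW} concerns a different,
infinite-horizon problem.

Our starting point is the work of Kleiner~\cite{Kleiner}, who solved the
difference game of Goldenshluger, Malinovsky and Zeevi~\cite{GMZ}. He showed
that for i.i.d.\ observations in $[0,1]$ the worst-case regret of a
randomized threshold against the prophet increases to $0.1736\ldots$, and he
identified the least-favorable law. Under that law, optimal stopping is
asymptotically as good as the prophet (Remark~\ref{rem:kleiner}). In the
limit, the whole regret is therefore due to the missing clock. Unlike the
value of foresight, the value of a clock turns out to be bounded by a
constant factor whatever the dependence.

We give the complete comparison for every $n\ge2$, in the sense in which
Hill~\cite{Hill} and Kertz~\cite{Kertz} described prophet regions. Write
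$V_n$ for the optimal stopping value and $H_n$ for the supremum of the
expected rewards of time-homogeneous rules, with reward zero if nothing is
selected. For rewards in $[0,1]$ we prove that
\[
 \max_{1\le k\le n}\ \frac{2n}{2n+k-1}\Bigl(1-\frac nk(1-V_n)\Bigr)
 \le H_n\le V_n,
\]
and that every pair in $[0,1]^2$ satisfying these inequalities occurs. The
sharp bounds on $V_n-H_n$ are explicit rational numbers that increase
strictly to $2-\sqrt3=0.2679\ldots$. For all nonnegative integrable rewards,
$H_n\ge\frac{2n}{3n-1}V_n$, and this ratio is already sharp for i.i.d.\
observations. Thus a rule without a clock can always secure two thirds of
the optimal value, which is more than a threshold can guarantee even under
independence.

The proof starts one copy of an optimal rule at every time and merges their
decisions into one sequence of signals. The signals are drawn by the
systematic sampling of Madow~\cite{Madow}. The searchers then behave like
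jobs with deadlines in a processor-sharing queue~\cite{Kleinrock}, and the
problem becomes a deterministic estimate of the work lost in that queue.
Reproducing a fixed fraction of a prescribed demand online is also the idea
of Alaei's magician problem~\cite{Alaei}, although the constraint there is
different and the inputs are independent.

Section~\ref{sec:setting} defines the rules and computes the periodic
examples. Sections~\ref{sec:queue} and~\ref{sec:loss} analyze the queue, and
Section~\ref{sec:region} proves the main theorem.
Section~\ref{sec:constants} derives the sharp constants and treats
independent observations. Section~\ref{sec:asympt} gives the limits, the
monotonicity in the horizon and the case of a compulsory last observation.

\section{Stopping rules and the age representation}\label{sec:setting}

Fix $n\ge2$. Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence,
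not necessarily ergodic, with values in a measurable space $S$. The rewards
are $Y_t=g(X_t)$, where $g\ge0$ is measurable and $\E Y_1<\infty$. The
observation $X_t$ may carry any side information. With
$\mathcal F_t=\sigma(X_s:s\le t)$, put
\begin{equation}\label{eq:V}
 V_n:=\sup_\sigma\E Y_\sigma,
\end{equation}
where $\sigma$ ranges over the $(\mathcal F_t)$-stopping times with values
in $\{1,\ldots,n\}$. By backward induction the supremum is attained, and
independent randomization does not increase it.

Let $(\omega_t)_{t\in\mathbb Z}$ be independent uniform variables on
$[0,1]$, independent of the observations. A \emph{time-homogeneous rule} is
given by a measurable set $B\subset(S\times[0,1])^{\mathbb N}$, which may
depend on $n$, on $g$ and on the law of the sequence. Put
\[
 \xi_t:=\ind\bigl\{(X_{t-i},\omega_{t-i})_{i\ge0}\in B\bigr\},
 \qquad \tau:=\inf\{t\ge1:\xi_t=1\}.
\]
We say that there is a \emph{signal} at time $t$ if $\xi_t=1$. The value of
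the class is
\begin{equation}\label{eq:H}
 H_n:=\sup_B\E[Y_\tau;\,\tau\le n].
\end{equation}
Clearly $H_n\le V_n$. A threshold with randomized tie-breaking is a rule of
this kind whose test involves only $(X_t,\omega_t)$.

It helps to imagine a searcher $s$ for each starting time $s$, who selects
the observation at the first signal among the times $s,\ldots,s+n-1$. The
number of searchers still waiting when observation $t$ appears is
\[
 A_t:=\#\{s:\ t-n<s\le t,\ \xi_r=0\text{ for }s\le r<t\}.
\]
This is the age of the last signal before $t$, truncated at $n$. The
following identity is the usual Kac-type consequence of stationarity.

\begin{lemma}[Age representation]\label{lem:age}
For every time-homogeneous rule and every $t\in\mathbb Z$,
\[
 \E[Y_\tau;\,\tau\le n]=\E[Y_t\xi_tA_t].
\]
\end{lemma}

\begin{proof}
The sequence $(Y_t,\xi_t)$ is stationary. For $1\le i\le n$ it follows that
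\[
 \E[Y_i;\,\tau=i]=\E[Y_t\xi_t;\ \xi_r=0\text{ for }t-i<r<t].
\]
Sum over $i$.
\end{proof}

A signal is thus worth its reward times the time since the previous signal,
up to $n$. Signalling a moderate reward reduces the weight of a better one
that follows. The next example balances the two effects exactly. For
$0\le l\le n-1$, the \emph{sawtooth of period $n+l$} has $X_0$ uniform on
$\{0,\ldots,n+l-1\}$, and
\[
 X_{t+1}=X_t-1\pmod{n+l},\qquad g(r)=(1-r/n)^+.
\]

\begin{lemma}[Values of the sawtooth]\label{lem:saw}
For the sawtooth of period $n+l$, the pair $(V_n,H_n)$ equals
\begin{equation}\label{eq:P}
 P_l:=\left(1-\frac{l(l+1)}{2n(n+l)},\ \frac n{n+l}\right).
\end{equation}
\end{lemma}

\begin{proof}
The first observation determines the sequence, so an optimal rule obtains
the maximum. If $X_1\le n-1$, the maximum is $1$. Otherwise $X_n$ is one of
$1,\ldots,l$ and the maximum is $1-X_n/n$. This gives $V_n$.

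Take any time-homogeneous rule and one descent $n+l-1,\ldots,0$ of the
sequence. Let $r_1>\cdots>r_m$ be the states below $n$ at which signals
occur during this descent. The first contributes at most
$ng(r_1)=n-r_1$ to $\sum_tY_t\xi_tA_t$. For $i\ge2$, the $i$th contributes
at most $r_{i-1}-r_i$. Hence a descent contributes at most $n$. Any $N$
consecutive times meet at most $N/(n+l)+2$ descents. Averaging
Lemma~\ref{lem:age} over these times and letting $N\to\infty$ gives
$H_n\le n/(n+l)$. Signalling only in state $0$ attains this bound.
\end{proof}

\section{Reduction to a queue}\label{sec:queue}

To bound $H_n$ from below we need signals that are as evenly spaced as their
probabilities permit. Let $\theta_1,\theta_2,\ldots\in[0,1]$, and put
$\Theta_t=\theta_1+\cdots+\theta_t$, with $\Theta_0=0$. Draw one uniform
variable $U$ on $[0,1]$, and
\begin{equation}\label{eq:systematic}
 \text{signal at time $t\ge1$ if }
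 (\Theta_{t-1},\Theta_t]\cap(U+\mathbb Z)\ne\emptyset.
\end{equation}
The probability of at least one signal at the times $s,\ldots,t$ is
$\min\{1,\Theta_t-\Theta_{s-1}\}$. Therefore the expected number of
searchers $s\ge1$ who select observation $t$ is
\begin{equation}\label{eq:w}
 w_t:=\sum_{s=\max\{1,t-n+1\}}^{t}
 \Bigl(\min\{1,\Theta_t-\Theta_{s-1}\}-\min\{1,\Theta_{t-1}-\Theta_{s-1}\}\Bigr).
\end{equation}

Formula \eqref{eq:w} describes a deterministic queue. Job $s\ge1$ needs one
unit of work. It is present in the periods $s,\ldots,s+n-1$ and then leaves.
A job is \emph{finished} once it has received one unit, and it is
\emph{active} while it is present and not finished. In period $t$ a
\emph{level} rises continuously from $\Theta_{t-1}$ to $\Theta_t$. When the
level rises by $\mathrm dx$, every active job receives work $\mathrm dx$.
The total work done in period $t$ is then $w_t$.

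At most $n$ jobs are present at any moment. Among them, a later arrival has
received no more work than an earlier one, so the active jobs are always the
most recent arrivals. Let $W_l$ be the \emph{lost work} of the jobs
$1,\ldots,l$, that is, the sum of the amounts that they still need when they
leave. Put $W_l=0$ for $l\le0$. The next two lemmas hold for every sequence
$(\theta_t)$.

\begin{lemma}[Finishing a job]\label{lem:finish}
Job $i$ is not finished before the total work done in the queue reaches
$i-W_{i-n}$.
\end{lemma}

\begin{proof}
Let $Q$ be the work still needed by the jobs present at the start of period
$i$, including job $i$. The work done before that moment is $i-W_{i-n}-Q$.
We show that finishing job $i$ takes at least $Q$ more.

For $0\le x<1$, let $a(x)$ be the number of these jobs that still need more
than $x$. They are the jobs $i-a(x)+1,\ldots,i$, and
$Q=\int_0^1a(x)\,\mathrm dx$. Suppose that the level equals
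$\Theta_{i-1}+x$ at some moment of a period $t\ge i$. None of the jobs
$i-a(x)+1,\ldots,t$ is then finished, and the number of them that are
present is
\[
 \min\{n,\,a(x)+t-i\}\ge a(x).
\]
To finish job $i$, the level must rise from $\Theta_{i-1}$ to
$\Theta_{i-1}+1$. The work done meanwhile is at least
$\int_0^1a(x)\,\mathrm dx=Q$.
\end{proof}

\begin{lemma}[Sharing of work]\label{lem:share}
Let $1\le z\le n$ and $i\le l$. Suppose that work is being done at a moment
of a period $t\le i+z-1$ at which job $i$ is not finished. The fraction of
this work that goes to jobs later than $l$ is at most
\[
 \left(1-\frac{l-i+1}{z}\right)^+.
\]
\end{lemma}

\begin{proof}
If $t\le l$, no job later than $l$ has arrived. Otherwise
$i\le l<t\le i+n-1$, so all the jobs $i,\ldots,t$ are active. The fraction
is then at most
\[
 \frac{t-l}{t-i+1}=1-\frac{l-i+1}{t-i+1}\le1-\frac{l-i+1}{z}.\qedhere
\]
\end{proof}

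\section{Bounding the lost work}\label{sec:loss}

We now choose the numbers $\theta_t$ so that $w_t$ follows a prescribed
demand. Call a sequence of nonnegative integers $\Lambda_1,\Lambda_2,\ldots$
\emph{admissible} if
\begin{equation}\label{eq:admissible}
 t-n+1\le\Lambda_1+\cdots+\Lambda_t\le t\qquad(t\ge1).
\end{equation}
In the application, $\Lambda_t$ is the number of searchers who would select
observation $t$ if each of them stopped optimally. We regard $\Lambda_t$ as
the number of \emph{requests} made in period $t$, and number all requests in
order of time. By \eqref{eq:admissible}, request $j$ is made in one of the
periods $j,\ldots,j+n-1$.

Fix $k\in\{1,\ldots,n\}$ and put
\begin{equation}\label{eq:parameters}
 \alpha=\alpha_k:=\frac{2n}{2n+k-1},\qquad
 \gamma=\gamma_k:=\frac{n\alpha}{k}.
\end{equation}
Then $\alpha\le\min\{1,\gamma\}$ and
\begin{equation}\label{eq:identity}
 (1-\alpha)n=\frac{\alpha(k-1)}2=\frac\gamma n\sum_{c\ge1}(k-c)^+.
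\end{equation}
Since $\alpha l-\gamma l(l+1)/(2n)=\frac\gamma n\sum_{c=1}^l(k-c)$, it
follows that
\begin{equation}\label{eq:elementary}
 l-\frac{\gamma\,l(l+1)}{2n}\le(1-\alpha)(n+l)
 \qquad(l=0,1,2,\ldots),
\end{equation}
with equality for $l=k-1$ and $l=k$.

The server executes the requests in order, each in the period in which it is
made. To execute a request, it raises the level until $\gamma$ further units
of work have been done. If all present jobs are finished while some request
already made is incomplete, we say that a \emph{shortage} occurs, and the
level stops rising for that period. In particular, $\theta_t\le1$.

We claim that before the first shortage the lost work satisfies
\begin{equation}\label{eq:loss}
 W_l\le(1-\alpha)(n+l).
\end{equation}
The argument depends on whether a request is smaller or larger than a job.

\begin{lemma}[Small requests]\label{lem:small}
Let $\gamma\le1$ and $l\ge1$. If there is no shortage in the periods
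$1,\ldots,l+n-1$, then \eqref{eq:loss} holds.
\end{lemma}

\begin{proof}
The requests $1,\ldots,l$ are executed in full. Let $j\le\min\{n,l\}$.
During request $j$ the total work is less than $\gamma j\le j$, so job $j$
is not finished, by Lemma~\ref{lem:finish}. Lemma~\ref{lem:share}, with
$i=j$ and $z=n$, shows that request $j$ gives the jobs later than $l$ at
most
\begin{equation}\label{eq:spill}
 \frac\gamma n\,(n-l+j-1)^+.
\end{equation}
If $l\le n$, the jobs $1,\ldots,l$ therefore receive at least
$\frac\gamma n\sum_{j=1}^l(l-j+1)=\gamma l(l+1)/(2n)$, and
\eqref{eq:elementary} gives \eqref{eq:loss}.

For $l>n$ we use induction. Consider the first $\alpha l$ units of work,
all of which are performed because $\alpha l\le\gamma l$. We bound the part
that goes to jobs later than $l$.

The first $\alpha n=\gamma k$ units are the requests $1,\ldots,k$. By
\eqref{eq:spill}, with $c=l-n+k+1-j$, they give those jobs at most
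\[
 \frac\gamma n\sum_{c>l-n}(k-c)^+.
\]
Next let $n<i\le l$, and consider the work done while the total increases
from $\alpha(i-1)$ to $\alpha i$. The induction hypothesis gives
$i-W_{i-n}\ge\alpha i$, so job $i$ is not finished during this work, by
Lemma~\ref{lem:finish}. Moreover,
\[
 \alpha i=\gamma k+\alpha(i-n)\le\gamma(k+i-n).
\]
This work thus belongs to requests numbered at most $k+i-n$, and it is done
by period $i+k-1$. Apply Lemma~\ref{lem:share} with $z=k$, and put
$c=l-i+1$. The jobs later than $l$ receive at most
\[
 \alpha\,(1-c/k)^+=\frac\gamma n\,(k-c)^+.
\]
As $i$ varies, $c$ runs through $1,\ldots,l-n$. By \eqref{eq:identity}, all
these bounds add up to $(1-\alpha)n$. Hence
$l-W_l\ge\alpha l-(1-\alpha)n$, which is \eqref{eq:loss}.
\end{proof}

\begin{lemma}[Large requests]\label{lem:large}
Let $\gamma\ge1$ and $l\ge1$. If there is no shortage in the periods
$1,\ldots,l+n-1$, then \eqref{eq:loss} holds.
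\end{lemma}

\begin{proof}
First let $l\le n$. For $1\le s\le n$, let $\mu_s$ be the work received by
job $s$ before period $n$. Since $1\ge\mu_1\ge\cdots\ge\mu_n=0$, there is a
random variable $T$ with values in $\{0,\ldots,n-1\}$ and
$\Prob(T\ge s)=\mu_s$. The total work done before period $n$ is $\E T$.

Let $J$ be the set of jobs among $1,\ldots,l$ that are never finished, and
let $\lambda=|J|$. For $s\in J$, at least $\gamma s-\E T$ units of work are
done in the periods $n,\ldots,s+n-1$. Job $s$ is active throughout these
periods and receives at least the fraction $1/n$ of the work. In all, it
receives at least
\[
 \mu_s+\frac{\gamma s-\E T}{n}
 =\frac1n\,\E\bigl[s-T+n\ind\{s\le T\}\bigr]+\frac{(\gamma-1)s}{n}.
\]
For each value of $T$, the map $s\mapsto s-T+n\ind\{s\le T\}$ permutes
$\{1,\ldots,n\}$. A sum of $\lambda$ distinct positive integers is at least
$\lambda(\lambda+1)/2$. Since $\gamma\ge1$, the jobs in $J$ together receive
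at least $\gamma\lambda(\lambda+1)/(2n)$. By \eqref{eq:elementary},
\[
 W_l\le\lambda-\frac{\gamma\lambda(\lambda+1)}{2n}
 \le(1-\alpha)(n+\lambda)\le(1-\alpha)(n+l).
\]

For $l>n$ we use induction. Put $\eta:=(1-\alpha)(n+l-1)-W_{l-1}\ge0$, and
let $u$ be the total work received by job $l$. It suffices to prove that
$u+\eta\ge\alpha$. This is clear if $u=1$, so suppose that job $l$ is never
finished. Put $R_0=0$ and
\[
 R_y:=\eta+\sum_{i=1}^y i\,\theta_{l+i-1}\qquad(1\le y\le n).
\]
The jobs $l,\ldots,l+i-1$ are active throughout period $l+i-1$ for
$i\le n$. Thus $R_y-\eta$ is the work received by the jobs numbered $l$ or
higher up to the end of period $l+y-1$. By then at least $\gamma(l+y-n)$
units have been done, and the earlier jobs have received at most
$l-1-W_{l-1}=\alpha(l-1)-(1-\alpha)n+\eta$. Consequently,
\[
 R_y\ge\gamma(y+1)+(\gamma-\alpha)(l-1-n)-(2\alpha-1)n.
\]
Let $K:=(2\alpha-1)n-1$. Since $2n/(3n-1)\le\alpha\le1$, we have
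$0\le K\le n-1$. Using $\gamma\ge1\ge\alpha$ and $R_y\ge0$, we obtain
$R_y\ge\gamma(y-K)^+$. Now
\[
 u+\eta=\sum_{y=1}^n\frac{R_y-R_{y-1}}{y}
 =\sum_{y=1}^{n-1}\frac{R_y}{y(y+1)}+\frac{R_n}{n}
\]
is increasing in each of $R_1,\ldots,R_n$. Replacing $R_y$ by
$\gamma(y-K)^+$ gives
\[
 u+\eta\ge\gamma\int_K^n\frac{\mathrm dx}{\lceil x\rceil}.
\]
By \eqref{eq:identity}, the interval $[K,n]$ has length
$\alpha(k-1)+1\ge\alpha k$. Because its right endpoint is an integer, the
mean of $\lceil x\rceil-x$ over it is at most $1/2$. The mean of
$\lceil x\rceil$ is therefore at most $(K+n+1)/2=\alpha n$. Jensen's
inequality yields
\[
 u+\eta\ge\gamma\,\frac{\alpha k}{\alpha n}=\alpha.\qedhere
\]
\end{proof}

It remains to say what the server does after a shortage. If the first one
occurs in period $T$, each of the jobs $1,\ldots,T$ is finished or has left.
The server discards whatever remains of the requests $1,\ldots,T$, including
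those not yet made. Request $T+j$ is made in one of the periods
$T+j,\ldots,T+j+n-1$. After subtracting $T$ from the indices of periods,
jobs and requests, we are therefore in the initial situation. The server
starts again in this way after every shortage. We call the stretch of
periods between two starts a \emph{cycle}.

\begin{proposition}[Following an admissible demand]\label{prop:follow}
Let $1\le k\le n$ and let $(\Lambda_t)$ be admissible. The server produces
numbers $\theta_t\in[0,1]$, each depending only on
$\Lambda_1,\ldots,\Lambda_t$, such that
\begin{equation}\label{eq:follow}
 w_t\le\gamma\Lambda_t\quad(t\ge1),\qquad
 \sum_{t=1}^N(\gamma\Lambda_t-w_t)\le(\gamma-\alpha)N+n\quad(N\ge1).
\end{equation}
If $k=n$, then $w_t=\frac{2n}{3n-1}\Lambda_t$ for every $t$.
\end{proposition}

\begin{proof}
The dependence on the past and the first inequality hold by construction.
Suppose that there is no shortage before period $T$. Lemmas~\ref{lem:small}
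and~\ref{lem:large} give $W_{T-n}\le(1-\alpha)T$, which is trivial for
$T\le n$. At most $n$ jobs are present in period $T$, so the work done by
its end is at least $T-W_{T-n}-n\ge\alpha T-n$. If a shortage occurs in
period $T$, all present jobs are finished, and the work done is
$T-W_{T-n}\ge\alpha T$.

The periods $1,\ldots,N$ consist of complete cycles and at most one
incomplete cycle. Hence $\sum_{t\le N}w_t\ge\alpha N-n$. Together with
\eqref{eq:admissible}, this proves the second inequality.

If $k=n$, then $\gamma=\alpha=2n/(3n-1)$. A first shortage in period $T$
would leave the total work strictly below
$\gamma(\Lambda_1+\cdots+\Lambda_T)\le\alpha T$, which we have just
excluded. Every request is therefore executed in full.
\end{proof}

\section{The finite-horizon region}\label{sec:region}

Each value of $k$ gives one linear inequality between $V_n$ and $H_n$.
Their envelope is
\begin{equation}\label{eq:Phi}
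 \Phi_n(x):=\max_{1\le k\le n}\bigl\{\alpha_k-\gamma_k(1-x)\bigr\}
 =\max_{1\le k\le n}\frac{2n}{2n+k-1}\Bigl(1-\frac nk(1-x)\Bigr).
\end{equation}

\begin{theorem}[Exact finite-horizon comparison]\label{thm:main}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] The set of pairs $(V_n,H_n)$ arising from stationary sequences
with rewards in $[0,1]$ is
\begin{equation}\label{eq:region}
 \{(x,y):\ 0\le x\le1,\ \Phi_n(x)\le y\le x\}.
\end{equation}
It is the convex hull of the origin and the points $P_0,\ldots,P_{n-1}$
in~\eqref{eq:P}.
\item[(ii)] For every stationary sequence with nonnegative integrable
rewards,
\begin{equation}\label{eq:ratio}
 H_n\ge\frac{2n}{3n-1}\,V_n.
\end{equation}
Equality holds for the sawtooth of period $2n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma$ attain the supremum in \eqref{eq:V}. For $s\ge1$, apply
$\sigma$ to the shifted sequence $(X_{t+s-1})_{t\in\mathbb Z}$ and add
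$s-1$. This gives a stopping time $\sigma_s$ with values in
$\{s,\ldots,s+n-1\}$ and $\E Y_{\sigma_s}=V_n$. The counts
\[
 \Lambda_t:=\#\{s\ge1:\sigma_s=t\}
\]
are adapted, and they are admissible on every sample path. Since
$\sigma_s\le N$ for $s\le N-n+1$,
\begin{equation}\label{eq:demand}
 \sum_{t=1}^N\E[\Lambda_tY_t]\ge(N-n)V_n.
\end{equation}
Fix $k$, and let $\theta_t$ and $w_t$ be the $\mathcal F_t$-measurable
variables given by Proposition~\ref{prop:follow}.

This construction has a distinguished starting time, which we remove by
restarting at random. Fix $0<\varepsilon<1$, and call $r$ a renewal time if
$\omega_r<\varepsilon$. At time $t$, find the last renewal time $r\le t$,
which exists almost surely. Carry out the construction for the sequence
$(X_{i+r-1})_{i\in\mathbb Z}$ with $U=\omega_r/\varepsilon$, and signal at
$t$ if \eqref{eq:systematic} gives a signal in period $t-r+1$. The decision
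is a fixed function of $(X_{t-i},\omega_{t-i})_{i\ge0}$, so the rule is
time-homogeneous.

The last renewal time not exceeding $0$ equals $1-t$ with probability
$\varepsilon(1-\varepsilon)^{t-1}$. Given this event and all the
observations, $U$ is uniform. The conditional mean of $\xi_0A_0$ is then at
least the variable $w_t$ of the shifted sequence, because \eqref{eq:w}
counts the searchers who start at or after the renewal.
Lemma~\ref{lem:age} and stationarity give
\begin{equation}\label{eq:abel}
 \E[Y_\tau;\,\tau\le n]
 \ge\sum_{t\ge1}\varepsilon(1-\varepsilon)^{t-1}\E[w_tY_t]
 =\sum_{N\ge1}\varepsilon^2(1-\varepsilon)^{N-1}\sum_{t=1}^N\E[w_tY_t].
\end{equation}
If the inner sum is at least $aN-C$ for all $N$, the right side is at least
$a-C\varepsilon$.

For $k=n$, Proposition~\ref{prop:follow} and \eqref{eq:demand} show that the
inner sum is at least $\alpha_n(N-n)V_n$. Thus
\begin{equation}\label{eq:epsratio}
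 \E[Y_\tau;\,\tau\le n]\ge(1-n\varepsilon)\frac{2n}{3n-1}\,\E Y_\sigma.
\end{equation}
Letting $\varepsilon\downarrow0$ proves \eqref{eq:ratio}. The equality case
is Lemma~\ref{lem:saw} with $l=n-1$.

Now let $0\le Y_t\le1$ and let $k$ be arbitrary. The terms
$\gamma\Lambda_t-w_t$ are nonnegative, so \eqref{eq:follow} and
\eqref{eq:demand} give
\[
 \sum_{t=1}^N\E[w_tY_t]\ge\gamma(N-n)V_n-(\gamma-\alpha)N-n
 \ge\bigl[\alpha-\gamma(1-V_n)\bigr]N-(\gamma+1)n.
\]
Letting $\varepsilon\downarrow0$ in \eqref{eq:abel} and maximizing over $k$
yields $H_n\ge\Phi_n(V_n)$. Every pair $(V_n,H_n)$ therefore lies
in~\eqref{eq:region}.

Conversely, the origin is attained by $g=0$, and the points
$P_{n-1},\ldots,P_0=(1,1)$ are attained by Lemma~\ref{lem:saw}. Their first
coordinates increase in this order. None of these points lies below any of
the lines $y=\alpha_k-\gamma_k(1-x)$, by the inequality just proved. The
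point $P_l$ lies on the $k$th line exactly when equality holds in
\eqref{eq:elementary}. Hence the $k$th line passes through $P_{k-1}$ and
$P_k$ for $k<n$, and the $n$th passes through $P_{n-1}$ and the origin. The
graph of $\Phi_n$ on $[0,1]$ is thus the polygonal line through these
points, and \eqref{eq:region} is their convex hull.

Finally, the set of attainable pairs is convex. Choose one of two stationary
sequences at random, once and for all, and record the choice in every
observation. Rules of either kind can be optimized separately for the two
outcomes, so $V_n$ and $H_n$ are the corresponding averages.
\end{proof}

\begin{remark}[Without stationarity]
Proposition~\ref{prop:follow} holds on every sample path. Let $(Y_t)$ be any
nonnegative adapted sequence, and let searcher $s\ge1$ have any stopping
time $\sigma_s\in\{s,\ldots,s+n-1\}$. With $k=n$, the common signals
\eqref{eq:systematic} give the searchers $1,\ldots,N$ a total expected
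reward of at least $\frac{2n}{3n-1}\sum_{s=1}^{N-n+1}\E Y_{\sigma_s}$.
\end{remark}

\section{Sharp constants and least-favorable sequences}\label{sec:constants}

A linear function attains its maximum over \eqref{eq:region} at a vertex.
Applying this to $x-y$ gives the difference inequality.

\begin{corollary}[Sharp difference inequality]\label{cor:difference}
For every $n\ge2$ and every stationary sequence with rewards in $[0,1]$,
\begin{equation}\label{eq:d}
 V_n-H_n\le d_n:=\max_{0\le l\le n-1}\frac{l(2n-l-1)}{2n(n+l)}.
\end{equation}
Equality holds for the sawtooth of period $n+l$ with a maximizing $l$.
\end{corollary}

The rule constructed in Section~\ref{sec:region} sees the rewards only
through the stopping time $\sigma$. It can therefore be used with any
stopping time, optimal or not, and its guarantee holds for all reward
functions at once.

\begin{corollary}[Universal rule]\label{cor:universal}
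Let $(X_t)$ be stationary, let $\sigma$ be a stopping time with values in
$\{1,\ldots,n\}$, and let $0<\rho<2n/(3n-1)$. There is a time-homogeneous
rule such that
\[
 \Prob(X_\tau\in C,\ \tau\le n)\ge\rho\,\Prob(X_\sigma\in C)
 \quad\text{for every measurable }C\subset S.
\]
In particular, one may take $\rho=2/3$ at every horizon.
\end{corollary}

\begin{proof}
The derivation of \eqref{eq:epsratio} does not use the optimality of
$\sigma$. Take $\varepsilon$ small and apply it with $g=\ind_C$.
\end{proof}

The sawtooth is completely predictable. The ratio is nevertheless sharp at
the opposite extreme as well.

\begin{proposition}[Independent observations]\label{prop:iid}
For every $n\ge2$, the infimum of $H_n/V_n$ over i.i.d.\ sequences of
nonnegative rewards with finite positive mean is $2n/(3n-1)$.
\end{proposition}

\begin{proof}
Let the $X_t$ be independent Bernoulli variables with mean $\delta$, and put
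\[
 Y_t=1+\frac a\delta X_t,\qquad a=\frac2{n-1}.
\]
Waiting for a success and otherwise taking the last observation obtains the
maximum. As $\delta\downarrow0$,
\[
 V_n=1+\frac a\delta\bigl(1-(1-\delta)^n\bigr)
 \longrightarrow1+an=\frac{3n-1}{n-1}.
\]
For a time-homogeneous rule, put $q=\Prob(\tau\le n)=\E[\xi_0A_0]$. By
stationarity, $\Prob(\tau=i)$ is nonincreasing in $i$. Hence
$\Prob(\tau\le i)\ge iq/n$ for $0\le i\le n$, and
\[
 \E A_0=\sum_{i=0}^{n-1}\Prob(\tau>i)\le n-\frac{q(n-1)}2.
\]
Since $A_0$ is independent of $X_0$, Lemma~\ref{lem:age} bounds the expected
reward by $q+a\,\E A_0\le an=2n/(n-1)$. Theorem~\ref{thm:main}(ii) gives the
reverse inequality.
\end{proof}

On two-point laws of this form, with another value of $a$, randomized
thresholds obtain only the fraction $1-(1-1/n)^n$ as $\delta\downarrow0$;
see the proof of Proposition~7 in~\cite{PST}. Access to the past thus raises
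the limiting guarantee from $1-1/e$ to $2/3$ even when the past has no
predictive value. Its use is to keep the signals apart.

\begin{remark}[Two observations]
For $n=2$, the region is the triangle with vertices $(0,0)$, $(5/6,2/3)$
and $(1,1)$. The middle vertex comes from the rewards $0,\frac12,1$ repeated
with a uniform phase. This sequence attains both the ratio $4/5$ and the
difference $1/6$.
\end{remark}

\begin{remark}[Foresight]
Replace the observation $X_t$ by $(X_t,\ldots,X_{t+n-1})$, keeping the
reward $Y_t$. Then $V_n=\E\max_{1\le t\le n}Y_t$.
Theorem~\ref{thm:main} thus also compares the prophet with time-homogeneous
rules that see $n-1$ steps ahead. The bounds remain sharp, since looking
ahead reveals nothing new about a sawtooth.
\end{remark}

\begin{remark}[The three-point law]\label{rem:kleiner}
The least-favorable law in~\cite{Kleiner} has an atom of mass $O(1/n)$ at
$1$, an interior atom of mass asymptotic to $(\log n)/n$, and its remaining
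mass at $0$. Accept a $1$ at any time, and accept the interior value among
the last $\lceil n/\sqrt{\log n}\,\rceil$ observations. This rule obtains
the maximum unless those last observations contain a $1$ or contain no
interior value. Both events have probability tending to zero. Kleiner's
constant $0.1736\ldots$ is therefore also the limiting worst-case difference
between optimal stopping and randomized thresholds for i.i.d.\ rewards in
$[0,1]$.
\end{remark}

\section{Large-horizon asymptotics and monotonicity}\label{sec:asympt}

The limiting boundary is simplest when $V_n$ is bounded in terms of $H_n$.
Define
\[
 \Psi(y):=
 \begin{cases}
 \dfrac{3y}2,&0\le y\le\frac12,\\[3mm]
 1-\dfrac{(1-y)^2}{2y},&\frac12\le y\le1.
 \end{cases}
\]
This function is increasing and concave. The maximum of $\Psi(y)-y$ is
$2-\sqrt3$, attained at $y=1/\sqrt3$. We also consider the convention
of~\cite{GMZ,Kleiner}, in which the last observation is compulsory. Its
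value is
\[
 \widetilde H_n:=\sup_B\E Y_{\min\{\tau,n\}},
 \qquad H_n\le\widetilde H_n\le H_n+\E Y_1.
\]

\begin{theorem}[Uniform bound]\label{thm:limit}
For every $n\ge2$ and every stationary sequence with rewards in $[0,1]$,
\[
 V_n\le\Psi(H_n)\le\Psi(\widetilde H_n).
\]
For each $y\in[0,1]$ there are such sequences, one for each $n$, along which
$H_n\to y$, $\widetilde H_n\to y$ and $V_n\to\Psi(y)$. Under either
convention, the best constants valid for all horizons are therefore $2/3$
for the ratio and $2-\sqrt3$ for the difference.
\end{theorem}

\begin{proof}
Write $P_l=(x_l,y_l)$. Then $y_l\ge1/2$ and
\begin{equation}\label{eq:gap}
 \Psi(y_l)-x_l=\frac{l}{2n(n+l)}\in\Bigl[0,\frac1{4n}\Bigr].
\end{equation}
The convex set $\{x\le\Psi(y)\}$ thus contains every vertex of
\eqref{eq:region}, which proves the inequalities.

For $y\ge1/2$, choose $l=l(n)\le n-1$ with $y_l\to y$, and put
$m=\lceil\sqrt n\,\rceil$. In the sawtooth of period $n+l$, set the reward
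to zero in every state not divisible by $m$. Neither $V_n$ nor $H_n$
increases, and now $\E Y_1\le1/m+1/n$. A window containing state $0$ still
has maximum $1$. Any other window ends in a state $r\ge1$ and contains a
multiple of $m$ among $r,\ldots,r+m-1$. Hence $V_n\ge x_l-m/n$, and
$V_n\to\Psi(y)$ by \eqref{eq:gap}. Also
$\widetilde H_n\le y_l+1/m+1/n\to y$, while $H_n\ge\Psi^{-1}(V_n)\to y$.
For $y<1/2$, multiply the rewards of the example for $1/2$ by $2y$.
\end{proof}

\begin{proposition}[Strict increase with the horizon]\label{prop:monotone}
The constants in \eqref{eq:d} satisfy $d_2<d_3<\cdots<2-\sqrt3$, and
\[
 d_n=2-\sqrt3-\frac1{(3+\sqrt3)\,n}+O(n^{-2}).
\]
\end{proposition}

\begin{proof}
We have $0<d_n<1/2$, so $v:=n(1-d_n)$ lies in $(n/2,n)$. Clearing
denominators in \eqref{eq:d} gives
\[
 2n^2d_n=\max_{0\le l\le n-1}l(2v-l-1)
 =\max_{0\le l\le n-1}\Bigl\{(v-\tfrac12)^2-(l-v+\tfrac12)^2\Bigr\}.
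\]
The choice $l=\lfloor v\rfloor$ is allowed, so
$v^2-v\le2n^2d_n\le v^2-v+\frac14$. Divide by $nv$, and put
$h(d)=1-d-2d/(1-d)$. Since $4v>n+1$,
\[
 \frac1{n+1}<\frac1n-\frac1{4nv}\le h(d_n)\le\frac1n.
\]
Thus $h(d_n)$ decreases strictly to zero and equals $1/n+O(n^{-2})$. The
function $h$ is strictly decreasing on $[0,1)$. It vanishes at $2-\sqrt3$,
where its derivative is $-(3+\sqrt3)$. Both assertions follow.
\end{proof}

\section{Numerical values and computation}

Table~\ref{tab:values} lists the sharp constants and the period of a
sawtooth attaining $d_n$. To run the rule of Section~\ref{sec:region}, one
keeps at most $n$ copies of the given stopping rule, the work still needed
by at most $n$ jobs, and a count of requests. Each $\theta_t$ is found by
solving one monotone piecewise linear equation, namely \eqref{eq:w} with the
left side prescribed.

\begin{table}[htbp]
\centering
\caption{Sharp ratio and difference constants.}
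\label{tab:values}
\begin{tabular}{rccc}
\toprule
$n$ & $2n/(3n-1)$ & $d_n$ & period\\
\midrule
2 & $4/5$ & $1/6\approx0.1667$ & 3\\
3 & $3/4$ & $1/5=0.2000$ & 5\\
4 & $8/11$ & $3/14\approx0.2143$ & 7\\
5 & $5/7$ & $9/40=0.2250$ & 8\\
10 & $20/29$ & $21/85\approx0.2471$ & 17\\
100 & $200/299$ & $4599/17300\approx0.2658$ & 173\\
$\infty$ & $2/3$ & $2-\sqrt3\approx0.2679$ & $\sim\sqrt3\,n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The only property of optimal stopping that enters the queue is that every
searcher stops within $n$ steps. This is why the dependence between the
observations plays no part in the lower bounds, and why finitely many
periodic sequences describe the worst cases among all stationary laws. Each
edge of the lower boundary corresponds to one request size, and its
endpoints are the sequences against which that size cannot be improved.

The results concern a single selection and tests that may consult the past
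before the search began. Their guarantees are not claimed for tests based on
the current observation alone. With a compulsory last observation the
inequalities hold for every $n$, but we have proved sharpness only in the
limit. We have also not determined the sharp difference constant of
time-homogeneous rules within the i.i.d.\ class, or the analogous region for
several selections.

\end{document}
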